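# The Generalized Minimum Disagreement Problem for Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Klasner showed how to find three good intervals whose errors on a sample are pairwise almost disjoint. We ask what it costs to find r such hypotheses. On the real line the answer depends on how often a hypothesis may change its value. For half-lines the problem is solvable in nearly linear time. For intervals it is NP-complete, but solvable in time $m^{O(\sqrt r)}$ on samples of size m. The same holds for half-planes. With three or more changes, in particular for unions of two intervals, the problem can express any system of Θ(r) binary constraints. The exponents $\sqrt r$ and r in the last two cases are optimal up to factors $r^{o(1)}$, unless 3-SAT with s clauses is solvable in time $2^{O(s^{1-\eta})}$ for some η > 0.

Key words: Minimum Disagreement, Independent Hypotheses, Packing, Parameterized Complexity, Learning

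## 1 Introduction

A learner with few and noisy data can profit from keeping several explanations of the data, provided that they err in different places. Cesa-Bianchi et al. [3] built a learning algorithm on this idea. It needs up to three hypotheses, each with few errors on the sample, such that any two have very few errors in common. Such hypotheses are called *independent*. Blanc [2] has since obtained optimal error in this noise model by other means. Our subject is the combinatorial problem itself.

That problem was isolated by Fischer and Klasner [7]. They solved it by searching for a triangle in the graph of independent pairs, and they gave an $O(m^4)$ algorithm for intervals on samples of size m. Their definition of independence covers sets of any size r, and their general method then becomes a clique search with running time $m^{O(r)}$. How much of this search is necessary? We know of no earlier study of the dependence on r. For intervals one might expect a dynamic program along the line, polynomial in both m and r.

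We show that there is none unless P = NP. Nevertheless, intervals and half-planes admit an algorithm with running time $m^{O(\sqrt r)}$. This saving disappears as soon as a hypothesis may consist of an interval and a half-line, although a single best hypothesis is then still found in linear time after sorting.

The algorithm treats independence as a packing of balls and applies a theorem of Marx and Pilipczuk [11]. Most of the work lies in the lower bounds. Their closest predecessors are the hardness proofs for packing unit squares [10] and multiple intervals [6,9]. From this line of work we take the idea of passing values along chains of touching objects. The search for diverse solutions of optimization problems [1] is also related.

Those packing reductions may list the available objects at will. We may not, because the disagreement of an interval is the sum of two terms, one for each endpoint. If two overlapping intervals are good, then so is their union or their intersection. Our reduction for intervals therefore works with a Cartesian product of endpoints, and it stores each vertex of a clique on a closed billiard path in a square.

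## 2 Definitions and Statement of the Problem

We follow the notation of [7]. A *sample* is a sequence $S=(\langle x_i,\ell_i\rangle)_{i=1,\dots,m}$ of points with labels in {0,1}. A point may occur repeatedly and with both labels. A hypothesis H is a set of points. It *errs* on an example if it contains a point labeled 0 or misses a point labeled 1. Let dis(H) be the number of examples on which H errs, and dis(H,G) the number on which both H and G err. Then H is *ε-good* if dis(H) ≤ εm, and H, G are *λ-independent* if dis(H,G) ≤ λm. We usually omit ε and λ. The *trace* of H is the set of sample points in H.

The *r-hypotheses-problem* for a class $\mathcal H$, or r-HP($\mathcal H$), is the following. Given S, rationals 0 < λ < ε < 1 and an integer r, find r good, pairwise independent hypotheses in $\mathcal H$ with different traces, or report that there are none.

Let $\mathcal I_d$ be the class of subsets of ℝ whose characteristic function starts with 0 and changes its value at most d times. On finite samples, $\mathcal I_1$ represents half-lines, $\mathcal I_2$ intervals, $\mathcal I_3$ an interval together with a half-line, and $\mathcal I_4$ unions of two intervals. For fixed d there are $O(m^d)$ traces. Hence r-HP($\mathcal I_d$) is solvable in time $m^{O(r)}$, and its decision version is in NP.

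Let Δ(H,G) be the number of examples whose point lies in exactly one of H and G. On precisely these examples one of the two errs and the other does not. Therefore

$$2\,\mathrm{dis}(H,G)=\mathrm{dis}(H)+\mathrm{dis}(G)-\Delta(H,G).\tag{1}$$

With the *radius* $\rho(H):=\mathrm{dis}(H)-\lfloor\lambda m\rfloor$ we obtain

$$H,G\text{ are independent}\iff \Delta(H,G)\ge\rho(H)+\rho(G).\tag{2}$$

Our reductions are unconditional. To turn them into lower bounds on running times we avoid the Exponential Time Hypothesis, whose refutation has recently been reported, and use only the following weak form of it (cf. [12]).

**(W)** There is no η > 0 such that 3-SAT with s clauses is solvable in time $2^{O(s^{1-\eta})}$.

## 3 A General Solution for Planar Classes

The *one-inclusion graph* $\mathcal G_S$ [8] has the traces as its vertices. Two traces are adjacent if they differ in exactly one point.

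**Theorem 1** *Suppose that for every sample S*

*(a) the traces of $\mathcal H$ can be enumerated in polynomial time,*

*(b) any two traces which differ in t points are joined in $\mathcal G_S$ by a path with t edges,*

*(c) $\mathcal G_S$ is planar.*

*Then r-HP($\mathcal H$) can be solved in time $m^{O(\sqrt r)}$.*

Proof. We identify hypotheses with their traces. A hypothesis of radius at most 0 is good and independent of every other one. We take all of these, stopping if we reach r. It remains to choose $r'\le r$ good hypotheses of positive radius.

Each edge of $\mathcal G_S$ belongs to a sample point. If this point occurs μ times in S, replace the edge by a path with 2μ edges. The new graph is planar and of polynomial size. A path from H to G must change every point in which they differ, so by (b) their distance is exactly 2Δ(H,G).

Let B(H) be the set of vertices at distance at most 2ρ(H) − 1 from H. It is connected. The sets B(H) and B(G) intersect if and only if

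$$2\Delta(H,G)\le2\rho(H)+2\rho(G)-2.$$

By (2) this happens if and only if H and G are not independent. So we need r′ disjoint sets B(H).

Marx and Pilipczuk [11, Theorem 1.1] prove the following. Given a family $\mathcal D$ of connected vertex sets in a planar graph with n vertices, one can find k pairwise disjoint members, if they exist, in time $|\mathcal D|^{O(\sqrt k)}n^{O(1)}$. The claim follows. *Q.E.D.*

**Corollary 2** *For intervals, and for half-planes in ℝ², the r-HP can be solved in time $m^{O(\sqrt r)}$. For $\mathcal I_1$ it can be solved in time O(m log m).*

Proof. Condition (a) is clear in all cases. A nonempty trace of an interval is given by the ranks i ≤ j of its first and last point. These pairs form a triangular part of the square grid. The empty trace is adjacent to the pairs (i,i), which lie on the outer face. This gives (c). For (b), shrink H to H ∩ G and then grow it to G, one point at a time.

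Write half-planes as $\{p\mid w\cdot(p,1)\ge0\}$ with w on the unit sphere in ℝ³. Distinct sample points define distinct great circles, and the traces correspond to the cells of their arrangement. A shortest arc between generic points of two cells crosses exactly the circles which separate them, one at a time. This proves (b). It also shows that $\mathcal G_S$ is the adjacency graph of the cells, which is planar.

For $\mathcal I_1$ the graph is a path and the sets B(H) are subpaths. A largest disjoint family is found greedily, in the order of right endpoints. *Q.E.D.*

## 4 From Point Sets to Samples

We first show that the quality of hypotheses and their distances can be prescribed separately. Let $c_0<\dots<c_q$ be integers, called *cuts*, with integer *potentials* $w(c_j)$. The point j ∈ {1,…,q} represents the segment $[c_{j-1},c_j)$. Put $\gamma_j:=w(c_j)-w(c_{j-1})$.

The *shape* of a hypothesis H is the union of the segments with j ∈ H, and its *gain* is $\gamma(H):=\sum_{j\in H}\gamma_j$. Thus a piece [c,c′) of the shape contributes w(c′) − w(c) to the gain. Let δ(H,G) be the length of the symmetric difference of two shapes. All numbers in this section are given in unary.

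**Lemma 3** *Given integers T and $1\le D<c_q-c_0$, one can construct S, ε, λ in polynomial time such that H is good if and only if γ(H) ≥ T, and two good hypotheses H, G are independent if and only if δ(H,G) ≥ D.*

Proof. Let $\Gamma:=|T|+\sum_j|\gamma_j|$ and K := 2Γ + 1. Include the point j exactly $K(c_j-c_{j-1})+\gamma_j$ times with label 1 and $K(c_j-c_{j-1})-\gamma_j$ times with label 0. Let P be the total number of 1-labels. Then dis(H) = P − 2γ(H) and Δ = 2Kδ. Set

$$\varepsilon m:=P-2T,\qquad \lambda m:=P-2T-KD.$$

We have $m=2K(c_q-c_0)$, and εm differs from m/2 by less than K. Hence 0 < λ < ε < 1. The claim about good hypotheses is immediate. By (1), independence means

$$K\bigl(\delta(H,G)-D\bigr)+\bigl(\gamma(H)-T\bigr)+\bigl(\gamma(G)-T\bigr)\ge0.$$

For good hypotheses the last two terms have a sum in [0,K). Since δ is an integer, the inequality is equivalent to δ(H,G) ≥ D. *Q.E.D.*

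Independent good hypotheses automatically have different traces on these samples.

A *product instance* consists of finite sets A, B ⊂ ℤ, weights f: A → ℤ and g: B → ℤ, and integers D ≥ 1 and r ≥ 2. A point (x,y) ∈ A × B is *admissible* if f(x) + g(y) ≤ 0. We look for r admissible points, any two of which satisfy

$$\textbf{SUM:}\quad |x-x'|+|y-y'|\ge D,\qquad\qquad \textbf{MIN:}\quad \min\{|x-x'|,|y-y'|\}\ge D.$$

**Lemma 4** *SUM reduces to r-HP($\mathcal I_2$) and MIN reduces to r-HP($\mathcal I_3$), in polynomial time and with the same r.*

Proof. Let M := 1 + max|f| + max|g|.

For SUM, translate B so that min B > max A + D. Apply Lemma 3 to the cuts A ∪ B, with w(x) := f(x) on A, w(y) := M − g(y) on B, and T := M. A shape with both ends in A or both in B has gain less than M. The shape [x,y) with x ∈ A and y ∈ B has gain M − f(x) − g(y). So good intervals correspond to admissible points, and δ is their $\ell_1$-distance.

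For MIN, translate B into [0,R) for an integer R > D. Put Q := (2D − 1)R and $c^*:=2R\max A+Q+1$. We use the following cuts.

| cut | position | level | $w_0$ |
|---|---|---|---|
| left cut of x ∈ A | 2Rx | 0 | f(x) − Mx |
| right cut of x ∈ A | 2Rx + Q | 1 | −Mx |
| tail cut of y ∈ B | $c^*+y$ | −1 | g(y) |
| last cut e | $c^*+Q+R$ | 0 | 0 |

Left cuts are even multiples of R and right cuts are odd multiples, so all cuts are distinct. Let $U:=1+3\max|w_0|$ and $w:=U\cdot\mathrm{level}+w_0$. Apply Lemma 3 with T := 2U and distance bound 2Q + D.

A hypothesis from $\mathcal I_3$ has a shape $[p_1,p_2)\cup[p_3,e)$ with cuts $p_1\le p_2\le p_3$. Its gain is $w(p_2)-w(p_1)-w(p_3)$. If it is good, the corresponding combination of levels is at least 2. Given the order of the cuts, this forces $p_1$ to be the left cut of some x, $p_2$ the right cut of some $\bar x$, and $p_3$ the tail cut of some y. The gain is then

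$$2U-M(\bar x-x)-f(x)-g(y).$$

Hence $\bar x\le x$, and $[p_1,p_2)$ has length at most Q. A hypothesis of this form with length exactly Q is good if and only if (x,y) is admissible.

Consider two good hypotheses. The symmetric difference of their first intervals has a length which is a multiple of R and at most 2Q. Their tails contribute |y − y′| < R to δ. So δ ≥ 2Q + D holds if and only if the first intervals both have length Q and are disjoint, and |y − y′| ≥ D. Finally, two such intervals are disjoint if and only if 2R|x − x′| ≥ Q, that is, |x − x′| ≥ D. *Q.E.D.*

## 5 The Hardness of the r-HP for Intervals

**Theorem 5** *The k-Clique problem reduces in polynomial time to r-HP($\mathcal I_2$) with r = 2k(k+1). The same holds for half-planes. Both problems are therefore NP-complete and W[1]-hard with respect to r. Under (W), neither is solvable in time $m^{O(r^{1/2-\eta})}$ for any η > 0.*

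Proof. By Lemma 4 it suffices, for intervals, to construct an instance of SUM. Let the graph have N ≥ k ≥ 2 vertices and at least one edge. Identify its vertices with the numbers $h+2Nh^2$, h = 1,…,N. Call this set V and its maximum Z.

The set V is a Sidon set (cf. [5]): a sum of two elements determines them up to order. Indeed, the residue of the sum modulo 2N determines h + h′ ∈ [2,2N]. This in turn determines $h^2+h'^2$, and hence {h,h′}.

*The construction.* Put n := 2k, θ := 5Z, L := 10nθ and D := 2L. A *cell* is a pair (i,j) with 0 ≤ i,j ≤ n. It is *odd* or *even* according to the parity of i + j. There are exactly r odd cells. The point with *offset* (a,b) relative to the cell (i,j) is

$$(Li-\theta j+a,\ \ Lj+\theta i+b).\tag{3}$$

The θ-terms rotate the grid slightly. This will leave only diagonal neighbors in contact. For an odd cell define

$$\sigma:=\operatorname{sgn}(j-i),\quad \tau:=\operatorname{sgn}(i+j-n),\quad s:=|i-j|,\quad t:=\min\{i+j,\,2n-i-j\},$$

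$$o(z,z'):=(\sigma z+\tau z',\ \sigma z-\tau z').$$

Here σ,τ ∈ {−1,1}, and s ≤ t are odd numbers below n. We have s = t exactly for the cells on the boundary of the grid.

The *standard points* of an interior odd cell have the offsets o(z,z′), where (z,z′) ranges over the ordered pairs of adjacent vertices. Those of an odd boundary cell have the offsets o(z,z) with z ∈ V. Let A be the set of first coordinates of all standard points, and B the set of their second coordinates.

Both components of a standard offset are at most 2Z in absolute value. The numbers Li − θj of different cells differ by at least θ > 4Z, and so do the numbers Lj + θi. Hence every element of A or B comes from a unique cell, its *owner*. The weights depend only on the owner.

| owner | standard offsets | f | g |
|---|---|---|---|
| left cell (0,j) | (0, 2z) | n + j | −(n + j) |
| right cell (n,j) | (0, −2z) | n − j | −(n − j) |
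| bottom cell (i,0) | (−2z, 0) | −(2n − i) | 2n − i |
| top cell (i,n) | (2z, 0) | −i | i |
| interior cell | o(z,z′) | 0 | 0 |

All numbers are polynomial in N. Every standard point is admissible, but so are many other points.

We say that (x,y) ∈ A × B *lies in* the cell (i,j) if the owner of x is in column i and the owner of y is in row j. Its offset (a,b) is then defined by (3). Both |x − Li| and |y − Lj| are less than L/5. So two points have $\ell_1$-distance less than D if their cells have distance at most 1. They have distance greater than D if their cells have distance at least 3.

For diagonal neighbors write u := a + b and v := a − b. By (3), the distance from a point in (i,j) to a second point, whose values we mark with primes, is

$$D+u'-u\ \text{ if it lies in }(i+1,j+1),\qquad D+v'-v\ \text{ if it lies in }(i+1,j-1).\tag{4}$$

*From a clique to a solution.* Let $z_1,z_3,\dots,z_{n-1}$ be a clique. In each odd cell take the standard point with offset $o(z_s,z_t)$. Then $u=2\sigma z_s$ depends only on j − i, and $v=2\tau z_t$ depends only on i + j. By (4), diagonal neighbors have distance D. If two cells are two steps apart in a row or column, their points have distance at least (2L − 4Z) + (2θ − 4Z) > D. All other pairs of odd cells have distance at least 4. So these r points solve SUM.

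*From a solution to a clique.* Let r admissible points with pairwise distances at least D be given. We first show that they occupy exactly the odd cells.

No admissible point lies in an even boundary cell. For (0,j) or (n,j) with j even we have f(x) > 0 and g(y) ≥ 0, since row j contains no left or right owner. The argument for (i,0) and (i,n) with i even is symmetric.

Suppose that p ≥ 1 even cells are occupied. They are interior. Their right neighbors, together with the left neighbor of a leftmost one, are p + 1 different odd cells, and these must be empty. No cell holds two points, so there are at most p + r − (p + 1) < r points. Hence p = 0, and every odd cell holds one point.

Now fix an odd t < n and consider the four cells

$$C_1=(0,t),\quad C_2=(t,0),\quad C_3=(n,n-t),\quad C_4=(n-t,n).$$

They are the corners of a closed billiard path. Let $(a_\nu,b_\nu)$ be the offset of the point in $C_\nu$. By (4), as i increases, u is nondecreasing along diagonals and v is nondecreasing along antidiagonals. Therefore

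$$u_1\le u_4,\qquad u_2\le u_3,\qquad v_1\le v_2,\qquad v_4\le v_3.\tag{5}$$

We examine the points (x,y) in these four cells in turn.

- In $C_1$, the owner of x is some (0,j′), so f(x) = n + j′ > n. The only owner in row t which can compensate this weight is $C_1$, and it does so only if j′ ≤ t. Hence $a_1=\theta(t-j')\ge0$, and $b_1=2z_t$ for some $z_t\in V$.

- In $C_2$, the owner of y is some (i′,0), so g(y) = 2n − i′ > n. In the same way, x is owned by $C_2$ and i′ ≥ t. Hence $b_2=\theta(i'-t)\ge0$ and $a_2\ge-2Z$. By (5), $u_3\ge-2Z$.

- In $C_3=(n,j)$, the owner of x is some (n,j′), so $a_3=\theta(j-j')\le\theta(n-2)$. As f(x) > 0, the owner of y is (0,j) or $C_3$. In the first case $b_3\le2Z-\theta n$ and $u_3\le2Z-2\theta<-2Z$, a contradiction. So the owner is $C_3$, and admissibility gives j′ ≥ j. Hence $a_3\le0$ and $b_3\ge-2Z$. By (5), $v_4\le2Z$.

- In $C_4=(i,n)$, the owner of y is some (i′,n), so $b_4=\theta(i'-i)\le\theta(n-2)$. As g(y) > 0, the owner of x is (i,0) or $C_4$. In the first case $a_4\ge\theta n-2Z$ and $v_4\ge2\theta-2Z>2Z$, a contradiction. So the owner is $C_4$ and i′ ≤ i. Hence $b_4\le0$.

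The slacks in (5) add up to

$$(u_4-u_1)+(u_3-u_2)+(v_2-v_1)+(v_3-v_4)=2(b_4+a_3-b_2-a_1)\le0.$$

Thus (5) holds with equality throughout, and $a_1=b_2=a_3=b_4=0$. This gives $u_1=u_4=v_4=v_3=2z_t$ and $v_1=v_2=u_2=u_3=-2z_t$. By monotonicity, u is constant on the two diagonal sides of the path and v is constant on the other two.

This holds for every odd t < n. So in every odd cell we have $u=2\sigma z_s$ and $v=2\tau z_t$, which means that the offset is $o(z_s,z_t)$.

For odd s < t < n, the two paths cross in the interior cell ((t+s)/2, (t−s)/2), where σ = τ = −1. The point in this cell has $a=-(z_s+z_t)$. As |a| ≤ 2Z and θ > 4Z, its first coordinate is owned by this very cell. Hence $z_s+z_t=z+z'$ for some edge {z,z′}. By the Sidon property, $\{z_s,z_t\}$ is that edge. So $z_1,z_3,\dots,z_{n-1}$ form a k-clique.

*Half-planes.* Add one new point on either side of the sample, each m times with label 0, and keep the absolute thresholds εm and λm. Map every point x to $(x,x^2)$. Half-planes cut intervals and complements of intervals out of the parabola. A good half-plane must avoid both new points, and the traces which do so are exactly the traces of intervals on the old sample.

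*Consequences.* Clique is NP-hard and W[1]-hard [4]. The standard reduction turns a 3-SAT formula with s clauses into a Clique instance with k = s and N ≤ 3s. Then $r=O(s^2)$ and $m=s^{O(1)}$. A running time of $m^{O(r^{1/2-\eta})}=2^{O(s^{1-2\eta}\log s)}$ would contradict (W). *Q.E.D.*

Remark. The result for intervals does not depend on repeated sample points. Call the point representing [max A, min B) the center; every good interval contains it. Delete its 0-labeled copies, lower both absolute thresholds by their number, and add m copies with label 1. The thresholds stay positive by the estimate in Lemma 3, since max A − min A > D. Now pull the copies of every point slightly apart, with the 1-labels on the side facing away from the center. A good interval must meet the copies of the center. An endpoint inside a group of copies can then be moved to one end of the group without creating an error, so the answer is unchanged.

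## 6 The Hardness of the r-HP for Three or More Changes

A *binary constraint system* has variables over a finite alphabet Σ. Each constraint lists the allowed pairs of values for two of the variables.

**Theorem 6** *Let d ≥ 3 be fixed. Satisfiability of binary constraint systems with k constraints reduces in polynomial time to r-HP($\mathcal I_d$) with r ≤ 10k. Hence r-HP($\mathcal I_d$) is NP-complete and W[1]-hard. Under (W), it is not solvable in time $m^{O(r^{1-\eta})}$ for any η > 0.*

Proof. For d = 3 it suffices to construct an instance of MIN. Assume that no list is empty and that every variable occurs in a constraint. Let Σ = {1,…,|Σ|} and n := |Σ|². From now on all variables range over {1,…,n}.

For each constraint introduce a new variable whose values enumerate its allowed pairs, with repetitions if necessary. Replace the constraint by two equations, which say that the components of the chosen pair are the values of the two old variables. Write each equation as two inequalities. Assign the new variables to *side A* and the old ones to *side B*. We obtain at most 3k variables and 4k inequalities of the form

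$$\varphi(a)+\psi(b)\le0,\qquad |\varphi|,|\psi|\le n,\tag{6}$$

where a is a value from side A and b is a value from side B.

Next replace a variable which occurs in h inequalities by a *chain* of copies $a_0\le a_1\le\dots\le a_{h+1}$ on its own side. Each of $a_1,\dots,a_h$ takes over one occurrence. Add a chain $b_1\le b_2$ on the opposite side, together with the inequalities $a_{h+1}\le b_1$ and $b_2\le a_0$. These two have the form (6), and they force all the copies to be equal.

There are now r ≤ 4k + 2·3k = 10k inequalities (6). Number them 1,…,r and call their functions $\varphi_i,\psi_i$. Every copy occurs in exactly one of them, so each side has r copies.

Let D := 2n. On each side assign integer positions to the copies, such that positions increase by D along a chain and different chains are at least 2D apart. If the A-copy of inequality i has position p, put p+1,…,p+n into A. If its B-copy has position q, put q+1,…,q+n into B. The weights are

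$$f(p+a):=3ni+\varphi_i(a),\qquad g(q+b):=-3ni+\psi_i(b).$$

Two coordinates of the same copy differ by less than D. So a solution of MIN selects exactly one value for every copy. Coordinates of consecutive copies in a chain differ by at least D if and only if the values are nondecreasing. For all other pairs of copies the distance condition holds automatically.

A point which combines the A-copy of inequality i with the B-copy of inequality j can be admissible only if 3n(i − j) ≤ 2n, that is, i ≤ j. A solution defines a permutation i ↦ j with this property, and the only such permutation is the identity. For i = j, admissibility is exactly (6). Hence the solutions of MIN correspond to the assignments which satisfy all chains and inequalities. Lemma 4 completes the case d = 3.

To pass from d to d + 1, append two points to the right of the sample, with labels d mod 2 and (d+1) mod 2 in this order. Include each m times and keep the absolute thresholds. A good hypothesis is correct on both points, so it spends one change between them and at most d on the old sample. Conversely, every trace of $\mathcal I_d$ extends to a trace of $\mathcal I_{d+1}$ which is correct on both.

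Finally, k-Clique is a binary constraint system with $\binom k2$ constraints, which gives W[1]-hardness. A 3-SAT formula with s clauses becomes a system with at most 3s constraints over an alphabet of size 8, if each clause gets a variable for its local assignment. Then r = O(s) and $m=s^{O(1)}$, and the remaining claims follow. *Q.E.D.*

## 7 Discussion

Fischer and Klasner asked whether three independent hypotheses can always be found by something better than exhaustive search. Our results answer the corresponding question about the growth of the exponent with r. Under (W), the best power of r in the exponent for $\mathcal I_d$ is 0 for d = 1, is 1/2 for d = 2, and is 1 for every d ≥ 3. In the last case exhaustive search already attains it.

The cost of Minimum Disagreement does not explain these differences, since it is linear after sorting for every fixed d. Neither does the Vapnik–Chervonenkis dimension. Half-planes and $\mathcal I_3$ both have dimension 3, but their powers are 1/2 and 1. The one-inclusion graph does separate them: it is planar for half-planes, while for $\mathcal I_3$ it contains large three-dimensional grids.
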